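# Procrastination from Looking Ahead: The Step Sizes That Policy Mirror Descent Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy mirror descent reaches the optimal value with any constant step size. It is natural to strengthen the method by scoring actions with an $h$-step search, but the known guarantee for this variant requires adaptive steps that are large enough to imitate a greedy update. We determine what happens with prescribed steps, for the entropy mirror map and exact evaluation in finite MDPs with discount factor $\gamma$. With a constant step size, the method converges on every MDP if and only if $h=1$ or $\gamma+\gamma^h\le 1$. In all other cases, its return can converge to the smallest possible value while the optimal return is nearly the largest possible. Geometrically growing steps restore convergence, but only at a very high rate: for fixed $h\ge2$ and $\gamma\to1$, the growth factor that is necessary and sufficient is $(1+o(1))/(h(1-\gamma)^2)$.

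## 1 Introduction

Ben wants to fly home, and several airlines serve the route. Every morning one of them has a sale, though never the same one for long. Ben judges his options by their track records. Each airline has a poor record, since it is usually expensive. The plan "wait a day, then book whichever is cheapest" has an excellent record. So Ben waits, and the next morning he reasons in the same way.

Ben combines two sensible habits. He looks ahead, assuming that he will later make the best available choice. He also learns gradually, favoring choices that have done well on average. The first habit credits him with a flexibility that the second prevents him from using.

Reinforcement learning systems in the style of AlphaZero have both habits. Protopapas and Barakat (2024) formalized the combination as *policy mirror descent with lookahead*, or $h$-PMD. They proved linear convergence when each step size is chosen adaptively to make the update nearly greedy. Without lookahead, every constant step size works (Agarwal et al., 2021; Xiao, 2022). This leaves open whether $h$-PMD really needs large steps. The usual proofs do not decide the matter, because they rest on monotone improvement. Efroni et al. (2018b) showed that soft updates with lookahead can lose monotonicity, and asked whether convergence is lost with it.

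In this paper, we settle the question for $h$-PMD with the entropy mirror map. The answer is governed by the number

$$\Lambda=\frac{\gamma^{h+1}}{(1-\gamma)(1-\gamma^h)}.$$

If $\Lambda\le1$, every schedule of steps with infinite sum converges. If $\Lambda>1$ and $h\geq 2$, constant steps can lose essentially all of the available return. Geometric steps must grow by a factor of about $\Lambda$ per iteration. For example, with $\gamma=0.99$, constant steps are unsafe at exactly the depths $2\le h\le458$. At depth two, multiplying the step size by $4825$ at every iteration can still fail, while multiplying it by $4975$ always succeeds.

## 2 Preliminaries

### 2.1 Environment and Value

We consider MDPs with finitely many states, a finite set of actions at each state, transition kernel $P$, real rewards $r(s,a)$, and discount factor $\gamma\in(0,1)$. Let $A$ be the largest number of actions at a state. A stationary policy $\pi$ has transition matrix $P_\pi$, Bellman operator $T_\pi$, and value function $V^\pi$. We write $T$ for the Bellman optimality operator, $V_*$ for its fixed point, and $Q_*=r+\gamma PV_*$. Norms are maximum norms, and inequalities between vectors hold coordinatewise.

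### 2.2 Mirror Descent with Lookahead

Fix a depth $h\ge1$. At iteration $k$, the algorithm computes

$$V_k=V^{\pi_k},\qquad W_k=T^{h-1}V_k,\qquad Q_k=r+\gamma PW_k .$$

We call $Q_k(s,a)$ the *score* of action $a$. The algorithm maintains logits $L_k$, with

$$\pi_k(a\mid s)\propto e^{L_k(s,a)},\qquad L_{k+1}=L_k+\eta_kQ_k. \tag{1}$$

This is $h$-PMD with the entropy mirror map. For $h=1$ it is the natural policy gradient method. The initial policy may be any policy with full support. A *schedule* is a sequence of steps $\eta_k>0$ with $\sum_k\eta_k=\infty$. We say that the algorithm *converges* if $V_k\to V_*$.

Since $\pi_k(\cdot\mid s)$ maximizes expected logit plus entropy,

$$\sum_a\pi_k(a\mid s)L_k(s,a)\ge\max_aL_k(s,a)-\log A. \tag{2}$$

Write $\bar f_k=\sum_{j<k}\eta_jf_j\big/\sum_{j<k}\eta_j$ for the weighted average of a sequence. By (2), the algorithm eventually follows the actions with the highest average score $\bar Q_k$.

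## 3 How Lookahead Rewards Waiting

### 3.1 A Definition of Option Value

The search maximizes each iteration's scores separately, whereas the policy maximizes their average. We give a name to the difference.

**Definition 1 (option value).** The option value at state $s$ and iteration $k$ is

$$\Omega_k(s)=\frac{\sum_{j<k}\eta_j\max_aQ_j(s,a)}{\sum_{j<k}\eta_j}-\max_a\bar Q_k(s,a)\ \ge 0.$$

We write $\Omega=\limsup_k\|\Omega_k\|$.

Option value persists only if the scores keep changing. In a fixed MDP with exact evaluation, the algorithm must itself supply the changes.

### 3.2 A Small Example

Let $\gamma=0.9$, $h=2$, and $\eta_k=2^k$. There are three states with a choice of action, $z$, $x_0$ and $x_1$. An action written as $b+gV(y)$ pays $b$. It then passes through one intermediate state to $y$ with probability $g/\gamma^2$, and otherwise ends the process. All other rewards are zero.

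- At $z$, the action `stay` returns to $z$. For $i\in\{0,1\}$, the action `cash`$_i$ is $0.4+0.75\,V(x_i)$.
- At $x_i$, the action `wait` moves to $z$. The action `go` is $0.8+0.25\,V(x_{1-i})$.

Suppose that the policy always stays at $z$, while $x_0$ and $x_1$ take turns choosing `go`. Then $V_k(z)=0$, and each $V_k(x_i)$ alternates between $0.8$ and $0$. One of the two cash actions is always worth $1$, so $W_k(z)=1$. The schedule puts limiting weight $2/3$ on iterations with the parity of the latest one, which gives the following scores.

| State | Action | Latest score | Average score |
|---|---|---|---|
| $z$ | `stay` | $0.9$ | $0.9$ |
| $z$ | `cash`$_i$ | $1$ or $0.4$ | $0.8$ or $0.6$ |
| $x_i$ | `wait` | $0.9$ | $0.9$ |
| $x_i$ | `go` | $1$ or $0.8$ | $14/15$ or $13/15$ |

Following the highest average score reproduces the assumed behavior, and Lemma 3 below shows that the algorithm approaches this cycle from an open set of initial policies. The search never recommends `stay`. Even so, the policy learns to stay forever and earns nothing, although $V_*(z)\ge1$.

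### 3.3 Option Value Bounds the Loss

Every failure of $h$-PMD involves option value. Let

$$e=\gamma^h\limsup_k\|V_*-V_k\|,$$

which bounds the limiting error in the scores.

**Lemma 1 (option value bounds the loss).** For every MDP, initial policy and schedule, $e\le\Lambda\Omega$.

Thus option value creates errors in the scores, amplified by at most $\Lambda$. Those errors in turn create option value, to an extent that depends on the schedule. The next two sections determine when this feedback can sustain itself. All proofs are in the appendix.

## 4 Constant and Slowly Growing Steps

The condition $\Lambda\le1$ is equivalent to $\gamma+\gamma^h\le1$.

**Theorem 1 (safe depths).** If $h=1$ or $\gamma+\gamma^h\le1$, then $h$-PMD converges for every MDP, initial policy and schedule.

Beyond this threshold, the worst-case loss jumps from zero to the whole range of values. In the next result, rewards lie in $[0,1-\gamma]$, so values lie in $[0,1]$.

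**Theorem 2 (total loss at every other depth).** Let $h\ge2$, $\gamma+\gamma^h>1$ and $\epsilon>0$. There exist an MDP with rewards in $[0,1-\gamma]$, a state $z$ with $V_*(z)\ge1-\epsilon$, and a number $\nu>0$ with the following property. For every schedule satisfying

$$\limsup_k\frac{\eta_k}{\eta_0+\dots+\eta_{k-1}}<\nu,$$

there is a nonempty open set of initial policies from which $V_k(z)\le\epsilon$ for all $k$ and $V_k(z)\to0$.

The condition includes all bounded schedules, all steps of the form $\eta_k=\eta_0(k+1)^c$ with $c>0$, and geometric schedules with ratio sufficiently close to one. Since every iterate is bad, returning the best iterate does not help.

The failure can also be made to start from the uniform policy. Choose a policy with rational probabilities in the open set, and duplicate each action in proportion to its probability. Duplicates have equal scores, so their total probabilities evolve according to (1). We obtain the following characterization.

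**Corollary 1 (constant steps).** Fix $\gamma$, $h$ and any constant step size. Started from the uniform policy, $h$-PMD converges on every MDP with rewards in $[0,1]$ if and only if $h=1$ or $\gamma+\gamma^h\le1$.

The proof of Theorem 2 keeps the waiting state $z$ of Section 3.2 and adds two components. With constant steps, the averages move more and more slowly, so we use a clock of three states that oscillates on a logarithmic time scale. To reach the exact threshold, we replace $x_0$ and $x_1$ with many long chains of states. The clock opens each chain briefly. At every iteration some chain is worth almost $1$, while every chain has a small average value.

## 5 Geometrically Growing Steps

Rapid growth puts most of the weight on the latest scores, which reduces option value. The next result shows how much growth is needed.

**Theorem 3 (critical growth factor).** Let $h\ge2$ and $\eta_k=\eta_0\lambda^k$ with $\lambda>1$.

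1. If $\lambda\ge\Lambda+1+\gamma^h/(1-\gamma)$, then $h$-PMD converges for every MDP, initial policy and $\eta_0>0$.
2. If $\lambda<\Lambda-1/(1-\gamma^h)$, there exist an MDP with rewards in $[0,1]$ and a state $z$ such that, for every $\eta_0>0$, we have $\lim_kV_k(z)<V_*(z)$ from a nonempty open set of initial policies.

Both bounds are within $1/(1-\gamma)$ of $\Lambda$. For fixed $h\ge2$ and $\gamma\to1$, the critical growth factor is therefore

$$\frac{1+o(1)}{h(1-\gamma)^2}.$$

In particular, the natural choices $\lambda=1/\gamma$ and $\lambda=\gamma^{-h}$ fail when $\gamma$ is close to one. So does any growth factor chosen independently of $\gamma$.

## 6 Related Work

Running multiplicative weights at each state goes back to Even-Dar et al. (2009). For $h=1$, Agarwal et al. (2021) prove convergence with any constant step size. Xiao (2022) treats general mirror maps and obtains linear rates with geometric steps, and Johnson et al. (2023) obtain the rate $\gamma^k$ with adaptive steps. Li and Wei (2026) study convergence of the policies themselves under constant steps. The case $h=1$ of Theorem 1 is included only for completeness.

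The closest work is that of Protopapas and Barakat (2024), who introduce $h$-PMD and relate it to the view of AlphaZero as regularized policy optimization (Grill et al., 2020). Their Theorem 4.1 gives the rate $\gamma^{hk}$ when $\eta_k$ is at least the divergence from $\pi_k$ to an $h$-step greedy policy, divided by a geometrically vanishing tolerance. Theorems 1 and 3 give convergence without such adaptation. Theorems 2 and 3 show that the need for large steps belongs to the algorithm and cannot be removed by a better analysis.

Efroni et al. (2018a) analyze policy iteration with multi-step greedy improvement. Efroni et al. (2018b) show that mixing a policy with its multi-step greedy policy can lower its value. Efroni et al. (2019) show that a naive $m$-step backup after an $h$-step search can multiply the error by $\gamma^m+\gamma^h$. These two counterexamples concern a single iteration, under updates different from (1). Winnicki and Srikant (2023) prove convergence of a Monte Carlo method when the lookahead is sufficiently deep. The strict case $\gamma+\gamma^h<1$ of Theorem 1 is a contraction argument of that familiar kind.

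Two parts of our constructions have precedents. Marklund et al. (2025) use a `stay` action at a state of high value and low reward to show that a proxy which mixes reward with value can select the worst policy. Our waiting state is of this type, although our rewards and evaluations are exact. Our clock is a negative feedback ring of the kind studied by Glass and Pasternack (1978). The same hexagonal cycle arises from fictitious play in the game of Jordan (1993); see Gaunersdorfer and Hofbauer (1995). We prove the perturbed version that we need.

## 7 Closing Remarks

We showed that adding lookahead can turn a convergent policy optimization method into one that learns the worst policy. We found exactly which depths are safe for constant steps, and found the asymptotic growth rate that geometric steps require.

Our results are worst-case statements, and the MDPs in Theorem 2 are large. They do not show that practical search-based agents fail in this way. Theorem 3 leaves a window of width at most $2/(1-\gamma)$ around $\Lambda$. The projected Euclidean version of $h$-PMD does not simply accumulate scores, and our analysis does not cover it.

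## References

- A. Agarwal, S. Kakade, J. Lee and G. Mahajan (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*.
- Y. Efroni, G. Dalal, B. Scherrer and S. Mannor (2018a). Beyond the one-step greedy approach in reinforcement learning. *ICML*.
- Y. Efroni, G. Dalal, B. Scherrer and S. Mannor (2018b). Multiple-step greedy policies in online and approximate reinforcement learning. *NeurIPS*.
- Y. Efroni, G. Dalal, B. Scherrer and S. Mannor (2019). How to combine tree-search methods in reinforcement learning. *AAAI*.
- E. Even-Dar, S. Kakade and Y. Mansour (2009). Online Markov decision processes. *Mathematics of Operations Research*.
- A. Gaunersdorfer and J. Hofbauer (1995). Fictitious play, Shapley polygons, and the replicator equation. *Games and Economic Behavior*.
- L. Glass and J. Pasternack (1978). Stable oscillations in mathematical models of biological control systems. *Journal of Mathematical Biology*.
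- J.-B. Grill et al. (2020). Monte-Carlo tree search as regularized policy optimization. *ICML*.
- E. Johnson, C. Pike-Burke and P. Rebeschini (2023). Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. *NeurIPS*.
- J. Jordan (1993). Three problems in learning mixed-strategy Nash equilibria. *Games and Economic Behavior*.
- W. Li and K. Wei (2026). On the policy convergence of policy mirror descent methods. arXiv:2607.11626.
- H. Marklund, A. Infanger and B. Van Roy (2025). Misalignment from treating means as ends. arXiv:2507.10995.
- K. Protopapas and A. Barakat (2024). Policy mirror descent with lookahead. *NeurIPS*.
- A. Winnicki and R. Srikant (2023). On the convergence of policy iteration-based reinforcement learning with Monte Carlo policy evaluation. *AISTATS*.
- L. Xiao (2022). On the convergence rates of policy gradient methods. *JMLR*.

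## Appendix A: Proofs

### A.1 Convergence

In this section, $o(1)$ refers to $k\to\infty$. Since $V^\pi\le TV^\pi$ and $T$ is a monotone $\gamma$-contraction,

$$V_k\le W_k\le TW_k\le V_*,\qquad 0\le Q_*-Q_k\le\gamma^h\|V_*-V_k\|. \tag{3}$$

We have $\bar Q_k=r+\gamma P\bar W_k$, and any fixed set of iterations has vanishing weight in the averages. Hence (3) and (2) give, respectively,

$$T\bar W_k\ge V_*-e-o(1),\qquad T_{\pi_k}\bar W_k\ge T\bar W_k-o(1). \tag{4}$$

**Proof of Lemma 1.** Since $\max_aQ_j(\cdot,a)=TW_j\ge W_j$, Definition 1 gives $T\bar W_k\ge\bar W_k-\Omega-o(1)$. For every $\pi$ and $W$,

$$V^\pi=T_\pi W+\sum_{t\ge1}(\gamma P_\pi)^t(T_\pi W-W).$$

Apply this to $\pi_k$ and $\bar W_k$, and use (4), to get

$$V_k\ge V_*-e-\frac{\gamma\Omega}{1-\gamma}-o(1).$$

Thus $e/\gamma^h\le e+\gamma\Omega/(1-\gamma)$, which rearranges to $e\le\Lambda\Omega$. ∎

**Proof of Theorem 1.** Suppose first that $h=1$. Exponential reweighting does not lower the expected score, so $T_{\pi_{k+1}}V_k\ge V_k$ and $V_{k+1}\ge V_k$. The scores therefore converge. This gives $\Omega=0$, and so $e=0$.

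For any $h$, (3) and (4) give $\Omega\le e$. If $\Lambda<1$, Lemma 1 then forces $e=0$.

It remains to treat $\gamma^h=1-\gamma$. Suppose that $e>0$. Pass to a subsequence along which $\|V_*-V_k\|\to e/(1-\gamma)$, $\pi_k\to\pi$ and $\bar W_k\to W$. Put $d=V_*-T_\pi V_*$. By (4),

$$d+\gamma P_\pi(V_*-W)=V_*-TW\le e, \tag{5}$$

and both terms on the left are nonnegative.

The vector $V_*-V^\pi=\sum_{t\ge0}(\gamma P_\pi)^td$ equals $e/(1-\gamma)$ at some state $s$. Since $d\le e$, we must have $d=e$ at $s$ and at each of its successors under $\pi$. Let $y$ be such a successor. Applying (5) at $s$ and at $y$ gives

$$W(y)=V_*(y),\qquad TW(y)=V_*(y)-e.$$

By the first equality and (3), the weighted average of the nonnegative numbers $V_*(y)-\max_aQ_j(y,a)$ tends to zero. Since $Q_j\le Q_*$, the iterations at which a suboptimal action maximizes $Q_j(y,\cdot)$ have vanishing weight. Some optimal action is therefore a maximizer on iterations of total weight at least $1/A-o(1)$. Bounding its score on the remaining iterations by (3), its average score is at least $V_*(y)-(1-1/A)e-o(1)$. This contradicts the second equality. ∎

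**Proof of Theorem 3, part 1.** Define

$$\rho=\limsup_k\|(Q_k-Q_{k+1})_+\|,\qquad D=\frac e\lambda+\frac\rho{\lambda-1}.$$

For each fixed $i\ge1$, (3) and the definition of $\rho$ give

$$Q_{k-1}-e-o(1)\le Q_{k-1-i}\le Q_{k-1}+i\rho+o(1).$$

The weight of iteration $k-1-i$ in $\bar Q_k$ tends to $(1-1/\lambda)\lambda^{-i}$. This geometric distribution has mass $1/\lambda$ on $i\ge1$ and has mean $1/(\lambda-1)$. The scores are bounded, so dominated convergence gives

$$Q_{k-1}-\frac e\lambda-o(1)\le\bar Q_k\le Q_{k-1}+\frac\rho{\lambda-1}+o(1). \tag{6}$$

In the same way, the average of $\max_aQ_j$ is at most $\max_aQ_{k-1}+\rho/(\lambda-1)+o(1)$. Hence $\Omega\le D$, and Lemma 1 gives $e\le\Lambda D$.

By (4) and (6),

$$T_{\pi_k}W_{k-1}\ge TW_{k-1}-D-o(1)\ge W_{k-1}-D-o(1).$$

It follows that $V_k\ge V_{k-1}-D/(1-\gamma)-o(1)$, and therefore $\rho\le\gamma^hD/(1-\gamma)$. Combining the bounds on $e$ and $\rho$,

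$$D\le\left(\frac\Lambda\lambda+\frac{\gamma^h}{(1-\gamma)(\lambda-1)}\right)D.$$

The coefficient is less than one by hypothesis. Thus $D=0$ and $e=0$. ∎

### A.2 Tools for the Counterexamples

From now on, $h\ge2$. We build MDPs from a set of *main states*, one of which is $z$. An action at a main state is specified by a real number $b$, a number $p\ge0$, and couplings $g_y\ge0$ to main states $y$, subject to $p+\gamma^{-h}\sum_yg_y\le1$. Parameters that we do not mention are zero. The action has three kinds of outcome.

- With probability $p$, it moves directly to $z$.
- With probability $g_y/\gamma^h$, it enters a corridor of $h-1$ single-action states that leads to $y$.
- Otherwise, it enters an absorbing single-action state.

Each action has its own corridors and absorbing state. Rewards are chosen so that the expected discounted reward before the next visit to a main state is $b$. One choice is to pay

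$$\frac{(1-\gamma)b}{1-\gamma p-\sum_yg_y}$$

at every step until that visit. This payment lies in $[0,1-\gamma]$ whenever

$$0\le b\le1-\gamma p-\sum_yg_y. \tag{7}$$

The state $z$ has the action `stay`, with $p=1$, and some *cash actions*, with $p=0$.

**Lemma 2 (values and scores).** Let $V=V^\pi$ and $W=T^{h-1}V$. An action at a main state has true action value and score

$$b+\gamma pV(z)+\sum_yg_yV(y)\qquad\text{and}\qquad b+\gamma pW(z)+\sum_yg_yV(y),$$

respectively. If the largest value $C$ of a cash action is nonnegative, then $W(z)=C$.

*Proof.* No choice is available during the first $h-1$ steps from the entrance of a corridor or from an absorbing state. At these states, $T^jV=V$ for $0\le j\le h-1$, which gives both formulas.

If `stay` has probability $q$, then $V(z)\le(1-q)C/(1-\gamma q)\le C$. For $1\le j\le h-1$, induction gives $T^jV(z)=\max\{C,\gamma T^{j-1}V(z)\}=C$. ∎

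Write $Q[\pi]=r+\gamma PT^{h-1}V^\pi$. This is a bounded continuous function of $\pi$.

**Lemma 3 (strict cycles attract).** Let $\eta_k=\eta_0\lambda^k$ and $\theta=1/\lambda<1$. Let $(\mu_k)_{k\in\mathbb Z}$ be a periodic sequence of deterministic policies. Suppose that, at every state and every $k$, the action of $\mu_k$ is the unique maximizer of

$$M_k=(1-\theta)\sum_{i\ge0}\theta^iQ[\mu_{k-1-i}].$$

Then $\pi_k-\mu_k\to0$ from a nonempty open set of initial policies.

*Proof.* By periodicity, there is $\zeta>0$ such that each maximizer leads by at least $3\zeta$. The normalized logits $\hat M_k=(\lambda-1)L_k/\eta_k$ satisfy

$$\hat M_{k+1}-M_{k+1}=\theta(\hat M_k-M_k)+(1-\theta)(Q[\pi_k]-Q[\mu_k]).$$

Suppose that $\|\hat M_k-M_k\|<\zeta$. Then the actions of $\mu_k$ lead in $L_k$ by at least $\zeta\eta_k/(\lambda-1)$. For $k$ at least some $k_0$, continuity gives $\|Q[\pi_k]-Q[\mu_k]\|<\zeta$, so the supposition also holds at $k+1$. It is therefore enough that it hold at $k_0$.

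The map $L_0\mapsto L_{k_0}$ has the form $L\mapsto L+F(L)$, with $F$ bounded and continuous. It is onto, because for any target $L'$ the map $L\mapsto L'-F(L)$ has a fixed point by Brouwer's theorem. Hence the initial logits for which $\|\hat M_{k_0}-M_{k_0}\|<\zeta$ form a nonempty open set. Their image under the softmax map is an open set of policies. ∎

### A.3 Failure with Geometric Steps

**Proof of Theorem 3, part 2.** We may use arbitrary real rewards. Adding a constant to all rewards leaves the policies unchanged, and rescaling the rewards is equivalent to rescaling $\eta_0$.

*Parameters.* Put $\theta=1/\lambda$ and $B=\gamma^{h+1}/(1-\gamma)$. The hypothesis says that $\lambda<(B-1)/(1-\gamma^h)$, so $B>1$. Let $n\ge0$ be the largest integer with $B\gamma^{hn}>1$. Then

$$B\sum_{i=0}^n\gamma^{hi}\ge\frac{B-1}{1-\gamma^h}>\lambda.$$

We can therefore choose $\alpha\in(0,\gamma^h)$ so small that $g=\gamma^h-\alpha$ and $G=\sum_{i=0}^ng^i$ satisfy

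$$B\min\{\theta G,\ g^n\}>1+\alpha. \tag{8}$$

Let $N$ be a large period and put $\kappa=(1-\theta)/(1-\theta^N)$. For a number $q\in(\kappa\theta,\kappa)$ chosen below, let $b=\gamma/(1+\alpha q)$. Note that $q>\theta(1-\theta)$ and $b\ge\gamma/(1+\alpha)$.

*The MDP.* The main states are $z$ and $x_{t,i}$, for $t\in\mathbb Z/N\mathbb Z$ and $0\le i\le n$. Each $x_{t,i}$ has an action `wait`, with $p=1$, and an action `go`, with value

$$b+gV(x_{t,i-1})+\alpha V(x_{t-1,0}).$$

The middle term is absent when $i=0$. For each $t$, the state $z$ has a cash action with value

$$1-\gamma^hbG+\gamma^hV(x_{t,n}).$$

*The cycle.* We define policies $\mu_k$ with period $N$, all of which stay at $z$. The true value of `wait` is then zero. Write $v_{t,i}(k)=V^{\mu_k}(x_{t,i})/b$, and let $\bar v_{t,i}(k)$ be its average over earlier iterations with the weights of Lemma 3.

Let $x_{t,0}$ choose `go` exactly when $k\equiv t$. Then $v_{t,0}(k)=\mathbf 1\{k\equiv t\}$, and $\bar v_{t-1,0}(t+j)=\kappa\theta^j$ for $0\le j<N$. Recursively in $i\geq 1$, let $x_{t,i}$ choose `go` at iteration $t+j$ exactly when

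$$\frac g\alpha\,\bar v_{t,i-1}(t+j)+\kappa\theta^j>q. \tag{9}$$

The states $x_{t,0}$ obey the same rule with the first term omitted. There are finitely many deterministic policy sequences of period $N$, so the left side of (9) ranges over a finite set that does not depend on $q$. Choose $q$ outside this set. Inequality (9) says precisely that the average score of `go` exceeds $\gamma$, and there are no ties.

*Each chain closes quickly.* We claim that $x_{t,i}$ waits at iterations $t+j$ for $J_i\le j<N$, where $J_i$ does not depend on $N$ or $q$. We can take $J_0=1$. All the $v_{t,i}$ are at most $2G$. By induction, for $J_{i-1}\le j<N$, the left side of (9) is at most $(2Gg/\alpha+1)\theta^{j-J_{i-1}}$. Choose $J_i\ge J_{i-1}$ so that this is below $\theta(1-\theta)$ for $j\ge J_i$. This proves the claim. Put $J=J_n$ and require $N>J$.

*The score of waiting.* At iteration $t$, every state in chain $t$ chooses `go`, so $v_{t,n}(t)=G$. For $1\le j\le N-2$, both $x_{t,0}$ and $x_{t-1,0}$ wait at iteration $t+j$, so $v_{t,n}(t+j)\le G-g^n$. For $J\le j<N$, the value is zero.

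The best cash action thus has value $1$ at every iteration. By Lemma 2, `wait` and `stay` always have score $\gamma$. This verifies the hypothesis of Lemma 3 at each $x_{t,i}$.

*The choice at $z$.* The same bounds give

$$\bar v_{t,n}(t+1)\le(1-\theta)G+\theta^{N-J+1}G.$$

Each of the next $N-1$ averages is a convex combination of this one and numbers at most $G-g^n$. Every cash action therefore always has average score at most

$$1-\gamma^hb\,\min\{(\theta-\theta^{N-J+1})G,\ g^n\}.$$

By (8), this is less than $\gamma$ for large $N$, so `stay` is the unique maximizer at $z$.

Lemma 3 now gives $V_k(z)\to0$ from a nonempty open set of initial policies, while $V_*(z)\ge1$. ∎

### A.4 A Clock

Let $\varphi=(\sqrt5-1)/2$, so that $\varphi+\varphi^2=1$. Define

$$R(m_1,m_2,m_3)=(-m_3,-m_1,-m_2),\qquad E(t)=\frac{(\varphi-t,\,-\varphi^2-t,\,t)}{1+t}\quad(0\le t\le\varphi).$$

The path $E$ traces the segment from $E(0)$ to $RE(0)$. Its images under powers of $R$ form a hexagon $\Gamma$, with consecutive vertices

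$$u^0=(\varphi,-\varphi^2,0),\quad u^1=(0,-\varphi,\varphi^2),\quad u^2=(-\varphi^2,0,\varphi),\quad -u^0,\quad -u^1,\quad -u^2.$$

Consider sequences with $\tau_0>0$, $m_0=u^0$, and

$$\tau_{k+1}=\tau_k+\eta_k,\qquad \tau_{k+1}m_{k+1}=\tau_km_k+\eta_k\xi_k.$$

Call step $k$ *$\nu$-accurate* if $\eta_k\le\nu\tau_k$, $\xi_k\in[-1,1]^3$, and

$$|\xi_{k,j}+\operatorname{sign}m_{k,j-1}|\le\nu\quad\text{whenever}\quad|m_{k,j-1}|\ge\nu.$$

Coordinates are indexed modulo $3$.

**Lemma 4 (the clock keeps moving).** For every $\beta>0$ there is $w(\beta)\in(0,1]$ such that the following holds for every $\omega>0$ and all sufficiently small $\nu$. If all steps before $k$ are $\nu$-accurate, then

1. $m_k$ is within distance $\omega$ of $\Gamma$;
2. for every $u\in\Gamma$, we have $\sum_{l<k}\eta_l\,\mathbf 1\{m_l\le u+w(\beta)\mathbf 1\}\le\beta\tau_k$.

*Proof.* By extending the sequences, we may assume that all steps are accurate and that $\tau_k\to\infty$. Let $Z(\tau)$ interpolate the points $Z(\tau_k)=\tau_km_k$ linearly. On $[\tau_k,\tau_{k+1}]$ we have $\|Z(\tau)/\tau-m_k\|\le2\nu$. Thus $|Z_j'|\le1$, and $Z_j'$ is within $\nu$ of $-\operatorname{sign}Z_{j-1}$ whenever $|Z_{j-1}|\ge3\nu\tau$. Implied constants below are absolute.

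*One stage.* Fix $\zeta\le0.01$, and take $\nu$ small compared with $\zeta$. Suppose that at some time $\sigma$,

$$Z(\sigma)/\sigma=(x,-y,0),\qquad|x-\varphi|\le\zeta,\qquad|x+y-1|\le\zeta/2. \tag{10}$$

Rescale so that $\sigma=1$, and write $\tau=1+t$. As long as $t\le1$ and $Z_1\ge6\nu$, we have $Z_2'=-1+O(\nu)$. Then $Z_2\le-y$, so $Z_3'=1+O(\nu)$. In particular, $Z_3\ge6\nu$ once $t\ge12\nu$, and from then on $Z_1'=-1+O(\nu)$. Consequently,

$$Z(1+t)=(x-t,\,-y-t,\,t)+O(\nu). \tag{11}$$

It follows that $Z_1$ falls to $6\nu$ at $t=x+O(\nu)<1$. At that time $Z_3>1/2$, so $Z_1$ reaches zero within a further $12\nu$ units of time. We end the stage there. Estimate (11) holds throughout the stage.

At the end, $Z/\tau=R(x',-y',0)$, where

$$x'=\frac{x+y}{1+x}+O(\nu),\qquad y'=\frac x{1+x}+O(\nu).$$

Since $\varphi=1/(1+\varphi)$,

$$x'+y'-1=\frac{x+y-1}{1+x}+O(\nu),\qquad x'-\varphi=\frac{x+y-1}{1+x}-\frac{x-\varphi}{(1+x)(1+\varphi)}+O(\nu).$$

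Using $1+x\ge1.6$, these have absolute values at most $\zeta/3+O(\nu)$ and $3\zeta/4+O(\nu)$. Hence $(x',y')$ again satisfies the bounds in (10).

The accuracy conditions are invariant under $R$, and (10) holds at $\tau_0$. We can therefore iterate. On stage $i$, starting at time $\sigma_i$, the point $Z/\tau$ at time $\sigma_i(1+t)$ equals $R^iE(\min\{t,\varphi\})+O(\zeta)$. The stage ends at $t=\varphi+O(\zeta)$. Taking $\zeta$ small proves part 1.

*Distinct points of $\Gamma$ are incomparable.* The map $R$ preserves comparability in the coordinatewise order. It suffices to compare the edge $[u^0,u^1]$ with itself and the next three edges.

Along $u^0\to u^1\to u^2$, the first coordinate strictly decreases and the third strictly increases. A point on $u^2\to-u^0\to-u^1$ has a strictly larger second coordinate than any point of $[u^0,u^1]$. It also has a strictly smaller first coordinate, unless the two points are $-u^1$ and $u^1$. Those two points are incomparable as well.

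*Time spent below $u$.* By incomparability and compactness, for every $d>0$ there is $w\in(0,1]$ such that

$$u,u'\in\Gamma\ \text{ and }\ u'\le u+2w\mathbf 1\quad\Longrightarrow\quad\|u'-u\|\le d.$$

Take $\zeta$ small compared with $w$. If $m_l\le u+w\mathbf 1$, then throughout $[\tau_l,\tau_{l+1}]$ the corresponding point $R^iE(\min\{t,\varphi\})$ is within $d$ of $u$. The third coordinate of $E$ has derivative at least $1/3$. Such times therefore have total length at most $(6d+O(\zeta))\sigma_i$ in stage $i$.

Since $\sigma_{i+1}\ge1.5\,\sigma_i$, the starting times up to $\tau_k$ sum to at most $3\tau_k$. Taking $d=\beta/36$ and then $\zeta$ small proves part 2. ∎

### A.5 Failure with Slowly Growing Steps

**Proof of Theorem 2.**

*Target values.* Put $g=1-\gamma$, so that $g<\gamma^h$. For $n\ge1$, let

$$U=\frac{1-\gamma^h}{1-\gamma^h+\gamma^hg^n},\qquad S=\gamma U,\qquad G=S\sum_{i<n}g^i=U(1-g^n).$$

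Then

$$U=1-\gamma^h+\gamma^hG. \tag{12}$$

As $n\to\infty$, we have $U\to1$. Since $\gamma>1-\gamma^h$, we can fix $n$ with $U>1-\epsilon$ and $S>1-\gamma^h$.

*Probes.* There will be three clock states $c_1,c_2,c_3$. Define $\xi_j=2V(c_j)/S-1$. For $|q|\le1$ and $\alpha>0$, let $\mathrm{probe}(j,q,\alpha)$ be the action with

$$b=\alpha(2\gamma^{-h}-1-q),\qquad p=1-\frac{2\alpha}{S\gamma^h},\qquad g_{c_j}=\frac{2\alpha}S.$$

Put $K=2\gamma^{-h}+2/S$. We use only values of $\alpha$ so small that $p\ge0$ and $K\alpha\le\min\{1-\gamma,S/2\}$. Condition (7) then holds. By Lemma 2, the score of the probe is

$$S+\alpha(\xi_j-q)+\gamma p\,(W(z)-U). \tag{13}$$

When values lie in $[0,1]$, its true value is at most $V(z)+K\alpha$.

*Tolerances.* Put $\beta_n=(S-1+\gamma^h)/2$. For $i=n,n-1,\dots,1$, in that order, choose

$$w_i=w(\beta_i/2)/3,\qquad \alpha_i\ \text{ with }\ K\alpha_i\le\beta_i/4,\qquad \beta_{i-1}=\alpha_iw_i.$$

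Let $w=\min_iw_i$. Choose $\nu\in(0,1)$ so that Lemma 4 holds with $\omega=w/4$ for each of $\beta_1/2,\dots,\beta_n/2$. Choose $\alpha_0$ with $K\alpha_0\le S\nu/4$, and put

$$\delta=\tfrac14\min\{\alpha_0\nu,\ \alpha_1w,\ \dots,\ \alpha_nw\}.$$

Finally, let $\mathcal N\subset\Gamma$ be a finite set that comes within $w/4$ of every point of $\Gamma$.

*The MDP.* The main states are $z$, the clock states, and $x_{u,i}$ for $u\in\mathcal N$ and $1\le i\le n$. We interpret $V(x_{u,0})$ as zero.

- The state $z$ has `stay` and, for each $u\in\mathcal N$, a cash action with value $1-\gamma^h+\gamma^hV(x_{u,n})$.
- The state $c_j$ has `go`, with value $S$, and $\mathrm{probe}(j-1,0,\alpha_0)$.
- The state $x_{u,i}$ has `go`, with value $S+gV(x_{u,i-1})$, and $\mathrm{probe}(j,u_j+w,\alpha_i)$ for $j=1,2,3$.

Here $|u_j+w|\le\varphi+1/3<1$. Every action satisfies (7), so rewards lie in $[0,1-\gamma]$ and values lie in $[0,1]$. The MDP does not depend on the schedule.

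*Initialization.* Let $\tau_k=\tau_0+\sum_{l<k}\eta_l$. By the hypothesis on the schedule, every sufficiently large $\tau_0$ gives $\eta_k\le\nu\tau_k$ for all $k$. For the rest of the proof, averages include an initial term:

$$\bar f_k=\frac1{\tau_k}\Big(\tau_0\bar f_0+\sum_{l<k}\eta_lf_l\Big).$$

Set $\bar W_0(z)=U$, $\bar V_0(x_{u,i})=0$ and $\bar\xi_0=u^0$. Write $m_k=\bar\xi_k$.

Each score at a main state is affine in $W(z)$, $\xi$ and the values $V(x_{u,i})$. Let $\bar Q_0$ be these affine functions evaluated at the initial averages. Choose any logits with $\|L_0-\tau_0\bar Q_0\|<1$ on the main states. This is an open condition, and it gives $\|L_k-\tau_k\bar Q_k\|<1$ there for all $k$.

By (2), an action whose average score trails another by at least $\delta$ has probability $O(1/\tau_k)$. Implied constants now depend on the construction, but not on $k$, $\tau_0$ or the schedule.

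*The invariant.* We show that, if $\tau_0$ is large enough, then for all $k$,

$$|\bar W_k(z)-U|\le\delta,\qquad \operatorname{dist}(m_k,\Gamma)\le w/4,\qquad \bar V_k(x_{u,i})\le\beta_i\ \text{ for all }u,i. \tag{14}$$

These bounds hold at $k=0$. Suppose that they hold through iteration $k$. The following four conclusions then hold at iteration $k$, and likewise at each earlier one.

(a) *The policy stays at $z$.* The average score of `stay` is at least $S-\delta$. That of each cash action is at most $1-\gamma^h+\beta_n=S-\beta_n\le S-2\delta$. Thus $V_k(z)=O(1/\tau_k)$. In particular, every probe has true value at most $S$.

(b) *Some chain is open.* By (a) and induction on $i$, every chain satisfies $V_k(x_{u,n})\le G$. Choose $u\in\mathcal N$ with $\|m_k-u\|\le w/2$. By (13), each probe at $x_{u,i}$ has average score at most $S-\alpha_iw/2+\delta\le S-\delta$, while `go` has average score at least $S$. Hence $V_k(x_{u,n})\ge G-O(1/\tau_k)$. Lemma 2 and (12) give

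$$W_k(z)=U+O(1/\tau_k).$$

For large $\tau_0$, this proves the first bound in (14) at $k+1$.

(c) *The clock step is accurate.* By (a), $0\le V_k(c_j)\le S$, so $\xi_k\in[-1,1]^3$. If $m_{k,j-1}\le-\nu$, then `go` leads at $c_j$ by at least $\alpha_0\nu-\delta\ge\delta$. This gives $\xi_{k,j}=1-O(1/\tau_k)$. If $m_{k,j-1}\ge\nu$, the probe leads by at least the same amount, and

$$\xi_{k,j}\le-1+2K\alpha_0/S+O(1/\tau_k)\le-1+\nu/2+O(1/\tau_k).$$

For large $\tau_0$, step $k$ is therefore $\nu$-accurate. Part 1 of Lemma 4 proves the second bound in (14) at $k+1$.

(d) *Each chain is usually closed.* Suppose that $m_{k,j}>u_j+3w_i$ for some $j$. The corresponding probe at $x_{u,i}$ has average score at least $S+2\alpha_iw_i-\delta$. The average score of `go` is at most $S+\beta_{i-1}=S+\alpha_iw_i$, so `go` trails by at least $\delta$. For large $\tau_0$,

$$V_k(x_{u,i})\le K\alpha_i+O(1/\tau_k)\le\beta_i/2.$$

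By part 2 of Lemma 4, the iterations $l\le k$ with no such coordinate $j$ have total weight at most $\beta_i\tau_{k+1}/2$. Values are at most one on those iterations. Thus $\bar V_{k+1}(x_{u,i})\le\beta_i$, which completes the induction.

*Conclusion.* By (a), $V_k(z)=O(1/\tau_k)$. This tends to zero, and it is at most $\epsilon$ for every $k$ when $\tau_0$ is large. By (3) and (b), $V_*(z)\ge\lim_kW_k(z)=U>1-\epsilon$. ∎
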